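# A Convergence Criterion and Error Bounds for Two-Scale Controlled PDMP with Finitely Many Fast Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control of two-scale piecewise deterministic Markov processes on a compact state space. The fast component has finitely many regimes and finitely many switching actions, its rates are Lipschitz in the slow state, and no ergodicity is assumed. The values converge uniformly for all slow dynamics and costs if and only if the optimal long-run averages of the frozen fast chain are continuous in the slow state. The limit is then given by explicit primal and dual linear programs free of the scale parameter $\varepsilon$. For Lipschitz data, when the fast chain has fixed communicating classes or a single class, we prove a power rate. For a large discount this rate is $\sqrt\varepsilon$, which is optimal.

## 1. Introduction

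Goreac and Serea [1] consider controlled piecewise deterministic Markov processes (PDMP) with generator $\mathcal A^u+\varepsilon^{-1}\mathcal B^u$. Their main representation, Theorem 4.1, *assumes* that the values converge uniformly to a function of the slow variable alone (their condition (17)). It describes that function by a limit of constraint sets and by a dual formula that still contains $\varepsilon$. Conditions for convergence are left open, and only an outer bound is given for the limit constraint set.

We settle these questions for the model that motivates [1], in which the fast component switches between finitely many regimes. We assume finitely many switching actions. The rates may depend on the slow state, and the recurrent classes may change with both the control and that state.

Section 2 fixes the setting, and Section 3 analyses the fast chain with the slow state frozen. Section 4 contains the main results.

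- Theorem 4.1 gives a necessary and sufficient condition, on the fast rates alone, for uniform convergence with all slow dynamics and costs. It identifies the limit value and the limit constraint set. The limit may depend on the initial regime.
- Corollary 4.1 characterizes the rates for which condition (17) of [1] holds for all data.
- Theorem 4.2 treats Lipschitz data, with fixed classes or a single class. It bounds the error by $C\varepsilon^{\alpha/2}$ whenever $0<\alpha\le1$ and $\alpha\ell<1$, where $\ell$ is a constant of the dynamics. In general the exponent cannot exceed $\frac12\min(1,1/\ell)$.

We then derive support conditions and show that the criterion fails with a continuum of switching actions. For the general fast dynamics of [1] we obtain only a conditional result, Proposition 4.3.

Earlier convergence theorems for controlled switching systems prescribe a block decomposition of the fast generator [2, 3], or use a fast chain that does not depend on the slow state [4, 5]. The order $\sqrt\varepsilon$ is classical for irreducible manufacturing models [6]. Averaged linear programs for deterministic systems appear in [7], and uncontrolled systems with several invariant measures in [8–10]. To our knowledge, neither the criterion nor the rate was known for controlled, fully coupled, multichain switching.

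Several of our tools are borrowed. Dual programs with two test functions come from long-run average control [11–13], and the class decomposition comes from [14, 15]. We also use half-relaxed limits [16], perturbed test functions [17] and mollification of subsolutions [18].

## 2. Controlled Two-Scale Processes and Standing Assumptions

Let $\mathbb T$ be a flat $N$-dimensional torus, $E$ a finite set, $Z=\mathbb T\times E$, and $U$ a compact metric space. For $z=(x,i)$ put

$$\mathcal A^u\phi(z)=f(z,u)\cdot\nabla\phi(z)+\lambda(z,u)\big(Q\phi(z,u)-\phi(z)\big),$$

$$\mathcal B^u\phi(z)=\sum_{j\ne i}q_{ij}(x,u)\big(\phi(x,j)-\phi(x,i)\big).$$

Here $\lambda,q_{ij}\ge0$, and $Q\phi(z,u)=\int_Z\phi(z')\,Q(z,u,dz')$ for a probability kernel $Q$. The process has generator $\mathcal L^{\varepsilon}=\mathcal A+\varepsilon^{-1}\mathcal B$. We often omit $u$; inequalities are then meant for every $u$.

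### 2.1. Standing Assumptions

**(A1)** The functions $f,\lambda,q$ are continuous and uniformly Lipschitz in $x$. The kernel $Q$ is weakly continuous, and the cost $g:Z\times U\to\mathbb R$ is continuous.

**(A2)** The space $U$ is a finite disjoint union of compact sets $U_a$, on each of which every $q_{ij}(x,\cdot)$ is constant.

Thus only the action on the fast rates is required to be finite. We write $\|\cdot\|$ for the supremum norm and $\operatorname{Lip}$ for the Lipschitz constant in $x$, uniform in the other variables. We let $\rho_\delta$ be a standard mollifier in $x$ of radius $\delta$, and fix $\ell_q$ with

$$\sum_{j\neq i}|q_{ij}(x,u)-q_{ij}(y,u)|\le \ell_q|x-y|.$$

**Remark 2.1.** A model on $\mathbb R^N$ with a compact invariant set, as in [1], fits this setting. Enclose the set in $(-R,R)^N$ and take a torus of side $4R$. Evaluate the coefficients through the 1-Lipschitz map that folds the torus onto $[-R,R]^N$. Trajectories in the invariant set are unchanged, and hypotheses on $q$ are then needed on the cube.

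### 2.2. Linear Programming Tools

Set

$$\Theta^\varepsilon(z)=\Big\{\gamma\in\mathcal P(Z\times U):\int(\phi-\mathcal L^\varepsilon\phi)\,d\gamma=\phi(z)\quad\forall\phi\in C^1(Z)\Big\},$$

$$v^\varepsilon(z)=\min_{\gamma\in\Theta^\varepsilon(z)}\int g\,d\gamma .$$

The set $\Theta^\varepsilon(z)$ consists of the discounted occupation measures of relaxed controls. Hence $v^\varepsilon$ is the control value with discount one [19, 20]. An *$\varepsilon$-subsolution* is a function $w\in C^1(Z)$ with $\mathcal L^\varepsilon w-w+g\ge0$.

**Lemma 2.1.** *The value $v^\varepsilon(z)$ is the supremum of $w(z)$ over all $\varepsilon$-subsolutions. Each of them satisfies $w\le\|g\|$, and one may restrict to those with $\|w\|\le\|g\|+1$.*

**Proof.** For the first assertion, apply the minimax theorem to $\phi(z)+\int(g+\mathcal L^\varepsilon\phi-\phi)\,d\gamma$ on $\mathcal P(Z\times U)\times C^1(Z)$, and normalize $\phi$ by a constant. The upper bound is the maximum principle.

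Let $c=-\|g\|$. Take a convex $C^1$ function $\Phi$ with $0\le\Phi'\le1$ that approximates $\max(\cdot,c)$ uniformly from below. Convexity gives $c\ge\Phi(w)+\Phi'(w)(c-w)$, and therefore

$$\mathcal L^\varepsilon\Phi(w)\ge\Phi'(w)(w-g)\ge\Phi(w)-g .$$

So $\Phi(w)$ is again a subsolution. $\square$

## 3. The Frozen Fast Problem

### 3.1. Gains and Classes

Let $\mathcal B_x^u$ be the fast generator on $\mathbb R^E$ with $x$ frozen. A vector $\psi$ is *subharmonic at $x$* if $\mathcal B^u_x\psi\ge0$ for all $u$. For $c\in C(E\times U)$, let $\Gamma_x^\varepsilon c$ be the solution of

$$v=\min_u\{c+\varepsilon^{-1}\mathcal B^u_xv\}.$$

Minimizing $c$ over each *cell* $\{i\}\times U_a$ gives a finite Markov decision problem. We use the following standard facts [11, 21]. As $\varepsilon\to0$, $\Gamma_x^\varepsilon c$ converges to the optimal long-run average cost $\Gamma_xc\in\mathbb R^E$, called the *gain*. The gain is the largest subharmonic $\psi$ such that $c+\mathcal B_x\chi\ge\psi$ for some vector $\chi$.

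Our criterion is:

**(G)** For every $c\in C(E\times U)$, the map $x\mapsto\Gamma_xc$ is continuous.

Let $P$ be a nonempty union of cells, with set of states $E(P)$. Call $P$ *closed at $x$* if $(i,u)\in P$ and $q_{ij}(x,u)>0$ imply $j\in E(P)$. It is an *end component* if these edges also make $E(P)$ strongly connected. The maximal end components are the *classes at $x$*. Their pairs $(i,u)$ and their states are *recurrent*; all others are *transient*. A measure $\mu\in\mathcal P(E\times U)$ is *stationary at $x$* if $\int\mathcal B_x\chi\,d\mu=0$ for all $\chi$.

The following facts are also standard [14, 15].

- Distinct classes have disjoint state sets, and every closed set contains an end component.
- Each recurrent class of a stationary policy, with the cells it uses, is an end component.
- Every stationary measure is a convex combination of stationary measures carried by single classes. Every class carries one that charges all its cells.

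By the maximum principle, a subharmonic vector $\psi$ is constant on the states of each class. We call these constants its *class values*. At recurrent states $\Gamma_x\psi=\psi$: maximality gives one inequality, and remaining in the class gives the other.

The cost equal to $-1$ on transient pairs and $0$ elsewhere has gain zero. Hence there is a subharmonic vector $h$ with

$$\mathcal B_xh\ge1\ \text{ on transient pairs},\qquad \mathcal B_xh=0\ \text{ on recurrent pairs}.\tag{3.1}$$

This vector stays subharmonic if a sufficiently small constant is added on each class. In particular, any two classes are separated by some gain.

**Lemma 3.1.** *Let $P$ be closed at $x_0$, contain a class $D$ at $x_0$, and meet no other class. There are $K$ and a neighbourhood of $x_0$ with the following properties at each of its points $x$ where $P$ is closed. First,*

$$\operatorname{osc}\chi\le K\|F_x\chi\|\quad(\chi\in\mathbb R^{E(P)}),\qquad F_x\chi(i):=\min_{u:(i,u)\in P}\mathcal B^u_x\chi(i).\tag{3.2}$$

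*Second, for every $c$ there are a number $m_x$ and a vector $\chi$ with $\operatorname{osc}\chi\le2K\|c\|$ and*

$$\min_{u:(i,u)\in P}\{c(i,u)+\mathcal B^u_x\chi(i)\}=m_x,\qquad i\in E(P).\tag{3.3}$$

*The number $m_x$ is the least mean of $c$ under stationary measures carried by $P$. For two such points, $|m_x-m_{y}|\le2K\ell_q\|c\|\,|x-y|$.*

**Proof.** If $F_{x_0}\chi=0$, then $\chi$ is constant on $E(D)$. It is also harmonic for a minimizing policy, whose recurrent classes lie in $D$. So $\chi$ is constant. Homogeneity and compactness give (3.2) at $x_0$. It persists nearby with a larger $K$, because $\|F_x\chi-F_{x_0}\chi\|\le\ell_q|x-x_0|\operatorname{osc}\chi$.

The discounted value $v_\varepsilon$ of the problem restricted to $P$ satisfies $\|F_xv_\varepsilon\|\le2\varepsilon\|c\|$. A cluster point of $(v_\varepsilon-\min v_\varepsilon)/\varepsilon$ therefore solves (3.3), with the stated bound.

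Integrating (3.3) gives $\int c\,d\mu\ge m_x$ for stationary $\mu$ on $P$, with equality for a minimizing policy. Finally, integrate (3.3) at $x$ against an optimal measure at $y$, and exchange the two points. $\square$

### 3.2. Consequences of Continuity of the Gain

Assume (G) throughout this subsection.

**Lemma 3.2.** *Every $x_0$ is the centre of a ball $O$ with the following property. For $x\in O$, each class $D$ at $x_0$ lies in a class $D(x)$ at $x$, and $D\mapsto D(x)$ is a bijection between the classes at $x_0$ and those at $x$. Each $D(x)$ is closed at $x_0$.*

**Proof.** A cell is recurrent exactly when minus its indicator has a negative gain at some state. By (G), we can therefore choose $O$ so that:

- recurrent cells stay recurrent;
- positive rates stay positive;
- finitely many gains that separate the classes at $x_0$ keep separating their states.

The first two properties put $D$ inside a single class $D(x)$. The third gives injectivity. A class at $x$ is closed at $x_0$, so it contains an end component at $x_0$. This gives surjectivity. $\square$

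Consequently $\widehat{\mathbb T}=\{(x,D):D\text{ is a class at }x\}$ is a finite covering of $\mathbb T$, with charts $x\mapsto(x,D(x))$. The charts are compatible by Lemma 3.2 applied at $x$. For $\hat x\in\widehat{\mathbb T}$ and $e\in\mathbb R^N$, define $\hat x+e$ by lifting the segment. Gradients and convolutions on $\widehat{\mathbb T}$ then have their usual meaning.

For $\hat x=(x,D)$, let $m(\hat x,c)$ be the least mean of $c$ under stationary measures at $x$ carried by $D$.

**Lemma 3.3.** *There is $K_1$ such that $|m(\hat x+e,c)-m(\hat x,c)|\le K_1\|c\|\,|e|$.*

**Proof.** Shrink the ball $O$ so that Lemma 3.1 holds on it, with one $K$, for the finitely many sets $D(y)$, $y\in O$. Fix $x\in O$. For $y$ close enough to $x$, Lemma 3.2 at $x$ shows that $P=D(y)$ is closed at $x$, contains $D(x)$, and meets no other class at $x$.

Thus $m((x,D(x)),c)$ and $m((y,D(y)),c)$ are the constants in (3.3) for the same set $P$. The pointwise Lipschitz constant is therefore at most $2K\ell_q\|c\|$ at every point of $O$. Convexity of $O$ and compactness of $\widehat{\mathbb T}$ finish the proof. $\square$

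Let $S(x)$ be the set of class values of vectors subharmonic at $x$. It is a polyhedral convex cone, contains the constants, and is stable under componentwise maxima.

We next extend class values to all states. Let $E_0$ be the set of states recurrent at $x_0$, and let $h$ satisfy (3.1) at $x_0$. Shrink $O$ so that

$$\mathcal B^u_xh(j)\ge\tfrac12\qquad(x\in O,\ j\notin E_0,\ u\in U).\tag{3.4}$$

Under every policy, the chain frozen at $x\in O$ then reaches $E_0$ in mean time at most $2\operatorname{osc}h$. For a vector $p$ indexed by the classes, let $H_xp(j)$ be the least expected value of $p$ at this first visit, starting from $j$.

**Lemma 3.4.**

*(i) The map $(x,p)\mapsto H_xp$ is locally Lipschitz, and $\min_u\mathcal B^u_xH_xp=0$ off $E_0$. Every subharmonic vector with class values at most $p$ lies below $H_xp$. If $p\in S(x)$, then $H_xp$ is the largest subharmonic vector with class values $p$, so it does not depend on the chart.*

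*(ii) There is a modulus $\omega$ such that $\operatorname{dist}(p,S(x))\le\|p\|\,\omega(|x-y|)$ whenever $p\in S(y)$ and $x,y$ lie in a common chart.*

*(iii) There is a smooth function $k\ge1$ on $\widehat{\mathbb T}$ such that $k(x,\cdot)+p\in S(x)$ whenever $\|p\|\le1$.*

**Proof.** (i) The vector $H_xp$ is a minimum over finitely many stationary policies. The value of each solves a linear system with Lipschitz coefficients, whose inverse has norm at most $2\operatorname{osc}h$. This gives the Lipschitz property. The equation is Bellman's equation, and the comparison follows by optional stopping. If $p\in S(x)$, then $H_xp$ touches a subharmonic vector from above on $E_0$, so it is subharmonic there too.

(ii) Put $\psi=H_yp$. Then $\|\psi\|\le\|p\|$, $\Gamma_y\psi=\psi$ on $E_0$, and $\Gamma_x\psi$ is subharmonic at $x$. The gain is positively homogeneous and 1-Lipschitz in the cost. By (G), it is uniformly continuous on $\mathbb T\times[-1,1]^E$, which proves the claim.

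(iii) Let $B$ be the unit cube. By the observation after (3.1), a multiple $p_0$ of the class values of $h$ satisfies $p_0+2B\subset S(x_0)$. By (ii), $p_0+2B\subset S(x)+B$ for $x$ near $x_0$. Comparing support functions gives $p_0+B\subset S(x)$. Glue these local choices by a partition of unity on $\mathbb T$ and add a constant. $\square$

## 4. Two-Scale Systems. Convergence and Optimality

### 4.1. The Limit Linear Programs

Define

$$\mathcal R=\{(x,i):i\text{ is recurrent at }x\},$$

$$\mathcal M=\Big\{\gamma\in\mathcal P(Z\times U):\int\mathcal B\phi\,d\gamma=0\quad\forall\phi\in C^1(Z)\Big\}.$$

For $\gamma\in\mathcal M$, almost all conditional laws given $x$ are stationary. Hence $\gamma(\mathcal R\times U)=1$.

Let $\mathcal S$ be the cone of Lipschitz functions $\psi$ on $Z$ that satisfy $\mathcal B\psi\ge0$ and are $C^1$ on an open set containing $\mathcal R$. The primal problem is

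$$\Theta^0(z)=\Big\{\gamma\in\mathcal M:\int(\psi-\mathcal A\psi)\,d\gamma\ge\psi(z)\quad\forall\psi\in\mathcal S\Big\},\qquad \Lambda(z)=\min_{\gamma\in\Theta^0(z)}\int g\,d\gamma .$$

Each integrand is bounded, and continuous on an open set of full measure for all $\gamma\in\mathcal M$. So $\Theta^0(z)$ is compact and convex.

A *dual pair* is a pair $(\psi,\chi)\in\mathcal S\times C^1(Z)$ such that

$$\Delta:=g+\mathcal A\psi-\psi+\mathcal B\chi\ge0\quad\text{on }\mathcal R\times U.\tag{4.1}$$

Let $\Lambda^*(z)$ be the supremum of $\psi(z)$ over dual pairs. Integrating (4.1) gives $\Lambda^*\le\Lambda$. The next statement does not use (G).

**Proposition 4.1.** *If $\varepsilon_n\to0$, $z_n\to z$ and $\Theta^{\varepsilon_n}(z_n)\ni\gamma_n\to\gamma$, then $\gamma\in\Theta^0(z)$. Consequently $\Theta^0(z)\ne\emptyset$, and $\liminf v^{\varepsilon_n}(z_n)\ge\Lambda(z)$.*

**Proof.** Multiplying the constraints by $\varepsilon_n$ gives $\gamma\in\mathcal M$. For $\psi\in\mathcal S$, put $\psi_n=\psi*\rho_{\varepsilon_n^2}$. Then $\mathcal B\psi_n\ge-C\varepsilon_n^2$, so

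$$\int(\psi_n-\mathcal A\psi_n)\,d\gamma_n\ge\psi_n(z_n)-C\varepsilon_n .$$

The integrands are uniformly bounded and converge locally uniformly on an open set of full $\gamma$-measure. We may therefore pass to the limit. $\square$

### 4.2. First Main Result: A Convergence Criterion

Let $d_H$ be the Hausdorff distance associated with the Wasserstein-1 metric on $\mathcal P(Z\times U)$.

**Theorem 4.1.** *Fix rates $q$ satisfying (A1) and (A2). The following are equivalent.*

*(a) Condition (G) holds.*

*(b) For every $(f,\lambda,Q,g)$ satisfying (A1), $v^\varepsilon$ converges uniformly on $Z$ as $\varepsilon\to0$.*

*(c) For every $(f,\lambda,Q)$ satisfying (A1), $\sup_zd_H(\Theta^\varepsilon(z),\Theta^0(z))\to0$.*

*In this case $\lim_{\varepsilon\to0}v^\varepsilon=\Lambda=\Lambda^*$.*

The main step turns subsolutions of the perturbed problems into dual pairs. It needs no equicontinuity.

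**Proposition 4.2.** *Assume (G). Let $w_n$ be $\varepsilon_n$-subsolutions with $\varepsilon_n\to0$ and $\|w_n\|\le b$. Put*

$$\bar w(z)=\limsup_{n\to\infty,\ z'\to z}w_n(z').$$

*For every $\theta>0$ there is a dual pair with $\psi\ge\bar w-\theta$. If there is only one class at each point, $\psi$ can be taken smooth and independent of the regime.*

**Proof.** Fix $\beta\ge1+\|\lambda\|$ and set

$$J\zeta=\lambda Q\zeta+(\beta-1-\lambda)\zeta .\tag{4.2}$$

The operator $J$ is positive, $J1=\beta-1$, and $\mathcal A\zeta-\zeta=f\cdot\nabla\zeta+J\zeta-\beta\zeta$.

*Step 1: $\bar w(x,\cdot)$ is subharmonic at $x$.* Fix $(x,i)$. Along a subsequence, choose $y_n\to x$ with $w_n(y_n,i)\to\bar w(x,i)$. Let $x_n$ maximize $w_n(\cdot,i)-\varepsilon_n^{-1/2}\operatorname{dist}(\cdot,y_n)$. Then

$$x_n\to x,\qquad w_n(x_n,i)\to\bar w(x,i),\qquad|\nabla w_n(x_n,i)|\le\varepsilon_n^{-1/2}.$$

The subsolution inequality gives $\mathcal Bw_n(x_n,i)\ge-C\sqrt{\varepsilon_n}$. Taking upper limits proves the claim.

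The class values of $\bar w$ thus define an upper semicontinuous function $p$ on $\widehat{\mathbb T}$, with $p(x,\cdot)\in S(x)$.

*Step 2: an averaged inequality.* Let $\zeta\ge\bar w$ be continuous, and put $G=g+J\zeta$. By compactness, $w_n\le\zeta+o(1)$ uniformly. Therefore

$$f\cdot\nabla w_n+\varepsilon_n^{-1}\mathcal Bw_n-\beta w_n+G\ge-o(1).\tag{4.3}$$

Set $\mathcal H(\hat x,\xi)=m\big(\hat x,f(x,\cdot)\cdot\xi+G(x,\cdot)\big)$. We claim that, if $\phi$ is $C^1$ and $p-\phi$ has a local maximum at $\hat x_0=(x_0,D)$, then

$$\beta p(\hat x_0)\le\mathcal H(\hat x_0,\nabla\phi(x_0)).\tag{4.4}$$

Work on a closed ball $O'\subset O$ centred at $x_0$, and abbreviate $p(x,D(x))$ to $p(x)$. We may assume that the maximum is strict on $O'$ and equals zero.

Let $\Psi(x,\cdot)$ be the image under $H_x$ of the vector equal to $0$ on $D$ and $1$ on the other classes. It is Lipschitz and nonnegative. It vanishes on all of $E(D(x))$, because a policy that stays in $D(x)$ can enter $E_0$ only through $E(D)$. Lemma 3.4(i) also gives

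$$\bar w(x,j)\le p(x)+2b\Psi(x,j).\tag{4.5}$$

Take $\chi$ from (3.3) at $x_0$, with $P=D$ and $c=f(x_0,\cdot)\cdot\nabla\phi(x_0)+G(x_0,\cdot)$. Extend it by zero. With $h$ as in (3.4) and $K$ large, define

$$\Phi_n(x,j)=\phi(x)+(2b+1)\Psi(x,j)+\varepsilon_n\big(\chi(j)-Kh(j)\big).$$

Let $(x_n,j_n)$ maximize $w_n-\Phi_n$ on $O'\times E$. Pass to a subsequence that realizes $\bar w(x_0,i)$ for some $i\in E(D)$, so that the maxima have nonnegative lower limit. Assume also that $j_n=j$ and $x_n\to\bar x$. By (4.5),

$$0\le p(\bar x)-\phi(\bar x)-\Psi(\bar x,j).$$

Hence $\bar x=x_0$, $\Psi(x_0,j)=0$, and $\liminf w_n(x_n,j)\ge p(x_0)$. In particular, either $j\notin E_0$ or $j\in E(D)$. At $(x_n,j)$, maximality gives $\mathcal Bw_n\le\mathcal B\Phi_n$, together with a bound on $\nabla w_n$ independent of $n$ and $K$.

Suppose $j\notin E_0$. Choose $u_n$ with $\mathcal B^{u_n}\Psi(x_n,j)=0$. Then (4.3) and (3.4) give $0\le C-K/2$, with $C$ independent of $K$. A large $K$ excludes this case.

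So $j\in E(D)$. Then $\Psi(\cdot,j)\equiv0$ and $\nabla w_n(x_n,j)=\nabla\phi(x_n)$. Choose $(j,u)\in D$ attaining the minimum in (3.3). Since $D\subset D(x_n)$, we have exactly $\mathcal B^u\Psi(x_n,j)=0$. Moreover $\mathcal B^u_{x_n}h(j)\to0$. Passing to the limit in (4.3) proves (4.4).

*Step 3: regularization.* We show that, for each $\zeta$ as above and each $\theta>0$, there is $\psi\in\mathcal S$ with

$$\psi\ge\bar w,\qquad\int(f\cdot\nabla\psi-\beta\psi+g+J\zeta)\,d\gamma\ge-\theta\quad\forall\gamma\in\mathcal M.\tag{4.6}$$

The function $\mathcal H$ is concave and Lipschitz in $\xi$. By Lemma 3.3,

$$|\mathcal H(\hat x+e,\xi)-\mathcal H(\hat x,\xi)|\le K_2|e||\xi|+\omega_G(|e|)$$

for a constant $K_2$ and a modulus $\omega_G$. For $t,\eta>0$ put

$$\kappa(e)=t\log(1+|e|^2/\eta^2),\qquad\tilde p(\hat x)=\max_e\{p(\hat x+e)-\kappa(e)\}.$$

Then $\tilde p\ge p$, and $\tilde p$ is Lipschitz. Every maximizer satisfies $|e|\le d:=\eta\exp(b/t)$. Where $\tilde p$ is differentiable, its gradient is $\nabla\kappa(e)$, and $|e||\nabla\kappa(e)|\le2t$. Applying (4.4) at $\hat x+e$ gives

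$$\beta\tilde p\le\mathcal H(\cdot,\nabla\tilde p)+2K_2t+\omega_G(d)\quad\text{a.e.}$$

By concavity, $\tilde p*\rho_\delta$ satisfies the same inequality everywhere, up to an error that vanishes as $\delta\to0$.

It remains to restore subharmonicity. The vector $\tilde p(x,\cdot)$ is a componentwise maximum of finitely many vectors $p((x,\cdot)+e)-\kappa(e)$ with $|e|\le d$. For small $d$, each is within $b\,\omega(d)$ of $S(x)$, by Lemma 3.4(ii). The same is then true of their maximum. Put

$$\tau=b\,\omega(d)+\|\tilde p*\rho_\delta-\tilde p\|,\qquad p^\sharp=\tilde p*\rho_\delta+\tau k .$$

By Lemma 3.4(iii), $p^\sharp\ge p$ and $p^\sharp(x,\cdot)\in S(x)$. Choosing $t$, then $\eta$, then $\delta$ small, we obtain

$$\beta p^\sharp\le\mathcal H(\cdot,\nabla p^\sharp)+\theta.$$

Define $\psi(x,\cdot)=H_xp^\sharp(x,\cdot)$. By Lemma 3.4(i), this is a well-defined Lipschitz function with $\mathcal B\psi\ge0$ and $\psi\ge\bar w$. On $\mathcal R$, which is open by Lemma 3.2, it agrees with the smooth function $p^\sharp$. Disintegrating $\gamma$ over $x$ and over the classes gives (4.6). With a single class, $\psi(x,i)=p^\sharp(x)$ for all $i$.

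*Step 4: the slow jumps.* Start from $\psi_0=b$. Obtain $\psi_{l+1}$ from Step 3 with $\zeta=\psi_l$, and put $\psi=n^{-1}\sum_{l=1}^n\psi_l$. Then $\psi\in\mathcal S$ and $\psi\ge\bar w$. Since $\psi_n\ge-b$,

$$\frac1n\sum_{l=0}^{n-1}\psi_l\le\psi+\frac{2b}n .$$

Averaging (4.6) and taking $n$ large gives $\int(g+\mathcal A\psi-\psi)\,d\gamma\ge-2\theta$ for all $\gamma\in\mathcal M$.

Extend this integrand from $\mathcal R\times U$ by its infimum. The extension $\varphi$ is bounded and lower semicontinuous, so the minimax theorem yields

$$\sup_{\chi\in C^1(Z)}\ \min_{Z\times U}(\varphi+\mathcal B\chi)=\min_{\gamma\in\mathcal M}\int\varphi\,d\gamma\ge-2\theta .$$

Hence $(\psi-3\theta,\chi)$ is a dual pair for some $\chi$. As $\theta$ is arbitrary, the proof is complete. $\square$

**Proof of Theorem 4.1.** Assume (a), and let $\varepsilon_n\to0$ and $z_n\to z$. Lemma 2.1 gives uniformly bounded subsolutions with $w_n(z_n)\ge v^{\varepsilon_n}(z_n)-1/n$. Propositions 4.1 and 4.2 yield

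$$\limsup v^{\varepsilon_n}(z_n)\le\bar w(z)\le\Lambda^*(z)\le\Lambda(z)\le\liminf v^{\varepsilon_n}(z_n).$$

Since $Z$ is compact, $v^\varepsilon\to\Lambda=\Lambda^*$ uniformly.

Kantorovich duality and the minimax theorem give

$$d_H(\Theta^\varepsilon(z),\Theta^0(z))=\sup_g|v^\varepsilon(z)-\Lambda(z)|,\tag{4.7}$$

where $g$ ranges over the 1-Lipschitz functions on $Z\times U$ that vanish at a fixed point. This family is compact, and both values are 1-Lipschitz in $g$ for the supremum norm. Thus (c) holds. Clearly (c) implies (b).

Finally, assume (b) and take $f=0$, $\lambda=0$, $g=c$. Then $v^\varepsilon(x,\cdot)=\Gamma^\varepsilon_xc$, which is continuous in $x$. So its uniform limit $\Gamma_xc$ is continuous, proving (a). $\square$

**Corollary 4.1.** *Under (A1) and (A2), the values converge uniformly to a function of $x$ alone, for all slow dynamics and costs, if and only if there is exactly one class at every $x$. In that case $\Theta^0(x,i)$ equals*

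$$\bar\Theta(x)=\Big\{\gamma\in\mathcal M:\int(\psi-\mathcal A\psi)\,d\gamma=\psi(x)\quad\forall\psi\in C^1(\mathbb T)\Big\}.\tag{4.8}$$

**Proof.** Gains separate classes, so necessity follows by taking $f=0$ and $\lambda=0$. Conversely, Lemma 3.1 with $P=E\times U$ gives (G). Clearly $\Theta^0(x,i)\subset\bar\Theta(x)$. The regime-independent functions $\psi$ of Proposition 4.2 show that $\int g\,d\gamma\ge\Lambda(x,i)$ on $\bar\Theta(x)$, for every $g$. The two compact convex sets therefore coincide. $\square$

### 4.3. Second Main Result: The Rate of Convergence

We now impose two further conditions.

**(R)** Either the classes do not depend on $x$, or there is exactly one class at every $x$.

**(L)** The cost $g$ is Lipschitz in $x$. There are $\ell_Q\ge1$ and $C_Q$ such that $\operatorname{Lip}Q\zeta\le\ell_Q\operatorname{Lip}\zeta+C_Q\|\zeta\|$ for all Lipschitz $\zeta$.

The first alternative in (R) holds whenever the set of positive rates under each control is independent of $x$.

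In the first case of (R), the *blocks* are the state sets of the classes and the remaining singletons, and the *inner pairs* are the recurrent pairs. In the second case, $E$ is the only block and every pair is inner. In both cases inner pairs never leave their block, and the following hold.

**(R1)** There is a smooth function $h\le0$ on $Z$, with each $h(x,\cdot)$ constant on blocks, such that $\mathcal Bh\ge1$ on non-inner pairs.

**(R2)** There is $K_q$ such that, for all $x$ and $\chi$, the oscillation of $\chi$ on each block is at most $K_q\|\min_u\mathcal B^u_x\chi\|$.

In the second case, take $h=0$ and use (3.2) with compactness. In the first case, (R1) follows from (3.1) and a partition of unity. For (R2), compactness gives $c_0>0$ such that the edges of rate at least $c_0$ strongly connect each class at every $x$. Put $d_i=\max_{E(D)}\chi-\chi(i)$. Along such an edge from $i$ to $j$,

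$$c_0d_j\le Cd_i+\|\min_u\mathcal B^u_x\chi\|.$$

Iterating from a state where $d_i=0$ proves (R2).

Define

$$\ell_f=\operatorname{Lip}f+\ell_qK_q\|f\|,\qquad\ell_\lambda=\|\lambda\|(\ell_Q-1),\qquad\ell=\ell_f+\ell_\lambda .$$

**Theorem 4.2.** *Assume (A1), (A2), (R) and (L). If $0<\alpha\le1$ and $\alpha\ell<1$, there is $C$ such that, for $0<\varepsilon\le1$,*

$$\|v^\varepsilon-\Lambda\|+\sup_zd_H(\Theta^\varepsilon(z),\Theta^0(z))\le C\varepsilon^{\alpha/2}.$$

With a general discount rate $r_0$, a time change replaces $\ell$ by $\ell/r_0$. The error is therefore $O(\sqrt\varepsilon)$ whenever $r_0>\ell$.

For the proof, consider the system

$$\beta w=\min_u\{f\cdot\nabla w+\varepsilon^{-1}\mathcal B^uw+G\},\tag{4.9}$$

where $G$ is continuous and Lipschitz in $x$. For $\beta>0$, this monotone system satisfies the comparison principle and has a unique continuous viscosity solution [22]. In particular, $\beta\|w\|\le\|G\|$.

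**Lemma 4.1.** *If $\beta>\ell_f$, then, with $C$ independent of $\varepsilon$ and $G$,*

$$(\beta-\ell_f)\operatorname{Lip}w\le\operatorname{Lip}G+C\|G\|.$$

*On each block,*

$$\operatorname{osc}w(x,\cdot)\le\varepsilon K_q\big(\|f\|\operatorname{Lip}w+2\|G\|\big).\tag{4.10}$$

**Proof.** Lift the functions to $\mathbb R^N$. For $L>0$ and $K\ge0$, put $a=L-Kh\ge L$. Suppose that

$$w(x,i)-w(y,i)-a(y,i)|x-y|$$

has a positive maximum at $(x,y,i)$. Then $d=|x-y|>0$. With $\nu=(x-y)/d$, the test gradients at $x$ and $y$ are $a\nu$ and $a\nu-d\nabla a$.

Choose $u$ minimizing in the supersolution inequality at $y$, and use it in the subsolution inequality at $x$. Subtraction gives

$$(\beta-\operatorname{Lip}f)L\le\operatorname{Lip}G+K\|f\|\|\nabla h\|+\frac{\Xi}{\varepsilon d},\tag{4.11}$$

where $\Xi=\mathcal B^uw(x,i)-\mathcal B^uw(y,i)$. Maximality in the regime gives

$$\Xi\le\big[(\mathcal B_x^u-\mathcal B_y^u)w(x,\cdot)\big](i)-Kd\,\mathcal B^uh(y,i).$$

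First take $K=0$. Then $\Xi\le2\ell_q\|w\|d$, so (4.11) fails for large $L$. Thus $w$ is Lipschitz and solves (4.9) almost everywhere. Property (R2) and continuity give (4.10).

Now take $K=2\ell_q\|w\|$. For a non-inner pair, $\Xi\le0$ by (R1). For an inner pair, (4.10) gives

$$\frac{\Xi}{\varepsilon d}\le\ell_qK_q\big(\|f\|\operatorname{Lip}w+2\|G\|\big).$$

Whenever $L$ violates the resulting bound (4.11), there is no positive maximum, so $\operatorname{Lip}w\le L+K\|h\|$. Hence

$$(\beta-\operatorname{Lip}f)\operatorname{Lip}w\le\operatorname{Lip}G+\ell_qK_q\|f\|\operatorname{Lip}w+C\|G\|.\qquad\square$$

**Lemma 4.2.** *Under the assumptions of Theorem 4.2, let $\varepsilon,\delta\in(0,1]$ and $L=\delta^{\alpha-1}$. There is a function $w\ge v^\varepsilon$ with*

$$\|w\|\le\|g\|,\qquad\operatorname{Lip}w\le CL,\qquad\mathcal L^\varepsilon w-w+g\ge-CL\delta\quad\text{a.e.},$$

*whose oscillation on blocks is at most $C\varepsilon L$. The constant $C$ is independent of $\varepsilon$ and $\delta$.*

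**Proof.** Put

$$r=\frac{\beta-1}{\beta},\qquad A=\frac{\beta-1+\ell_\lambda}{\beta-\ell_f}.$$

As $\beta\to\infty$, $\beta\log A\to\ell-1$ and $\beta\log r\to-1$. Since $\alpha\ell<1$, we can fix $\beta>\max(1+\|\lambda\|,\ell_f)$ with $A<A':=r^{1-1/\alpha}$. Note that $A'\ge1$.

Let $w_0=\|g\|$, and let $w_{n+1}$ solve (4.9) with $G=g+Jw_n$, where $J$ is given by (4.2). By comparison and induction, $w_n$ dominates every $\varepsilon$-subsolution, and

$$\|w_n\|\le\|g\|,\qquad\|w_{n+1}-w_n\|\le2\|g\|r^n .$$

Thus $w_n\ge v^\varepsilon$. Condition (L) gives $\operatorname{Lip}J\zeta\le(\beta-1+\ell_\lambda)\operatorname{Lip}\zeta+C\|\zeta\|$. By Lemma 4.1,

$$\operatorname{Lip}w_{n+1}\le A\operatorname{Lip}w_n+C,\qquad\text{so}\qquad\operatorname{Lip}w_n\le C(A')^n .$$

For $n\ge1$ we also have $\mathcal L^\varepsilon w_n-w_n+g\ge-Cr^n$ almost everywhere. Take the first $n\ge1$ with $r^n\le\delta^\alpha$, and use (4.10). $\square$

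**Proof of Theorem 4.2.** Put $\delta=\sqrt\varepsilon$ and $L=\delta^{\alpha-1}$, so that $L\delta=\varepsilon^{\alpha/2}$. Let $\varepsilon',\varepsilon''\in(0,\varepsilon]$. Take $w$ from Lemma 4.2 for $\varepsilon'$ and $\delta$.

Replace the values of $w$ on each block by its value at a fixed representative state, and call the result $\tilde w$. Then

$$w=\tilde w+\varepsilon'\chi,\qquad\operatorname{Lip}\tilde w+\|\chi\|\le CL .$$

Put $\psi_0=\tilde w*\rho_\delta$ and $\chi_0=\chi*\rho_\delta$. Since $\varepsilon=\delta^2$,

$$\|\psi_0-w\|+\varepsilon\|\chi_0\|_{C^1}\le CL\delta.\tag{4.12}$$

On inner pairs, $\mathcal Bw/\varepsilon'=\mathcal B\chi$, so $\mathcal Aw-w+g+\mathcal B\chi\ge-CL\delta$ almost everywhere. Convolve this inequality with $\rho_\delta$. The drift commutator is at most $\delta\operatorname{Lip}f\operatorname{Lip}w$, and the fast commutator is at most $2\ell_q\delta\|\chi\|$. The remaining terms are $CL$-Lipschitz. With (4.12), this gives, on inner pairs,

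$$\mathcal B\psi_0=0,\qquad\mathcal A\psi_0-\psi_0+g+\mathcal B\chi_0\ge-CL\delta .$$

On the other pairs, the bound $\mathcal Bw\ge-C\varepsilon'L$ and the estimates above give

$$\mathcal B\psi_0\ge-CL\delta,\qquad\mathcal A\psi_0-\psi_0+g+\mathcal B\chi_0\ge-CL .$$

Choose $C_1$ large, and then $C_2$ large. By (R1), the smooth functions

$$\psi=\psi_0+C_1L\delta\,h-C_2L\delta,\qquad\chi_1=\chi_0+C_1Lh$$

satisfy $\mathcal B\psi\ge0$ and $\mathcal A\psi-\psi+g+\mathcal B\chi_1\ge0$ on all of $Z\times U$.

They form a dual pair. By (4.12), $\psi+\varepsilon''\chi_1-CL\delta$ is also an $\varepsilon''$-subsolution. Since $\psi\ge v^{\varepsilon'}-CL\delta$, we conclude that

$$\Lambda\ge v^{\varepsilon'}-C\varepsilon^{\alpha/2},\qquad v^{\varepsilon''}\ge v^{\varepsilon'}-C\varepsilon^{\alpha/2}.$$

Take $\varepsilon'=\varepsilon$ in the first inequality. In the second, take $\varepsilon''=\varepsilon$, let $\varepsilon'\to0$, and use Proposition 4.1. This bounds $\|v^\varepsilon-\Lambda\|$. The constant depends on $g$ only through a bound for $\|g\|+\operatorname{Lip}g$, so (4.7) gives the estimate for the sets. $\square$

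### 4.4. Support Conditions for Asymptotic Optimality

Assume (G) and fix $z$. By Theorem 4.1, there are dual pairs $(\psi_n,\chi_n)$ with $\Lambda(z)-\psi_n(z)\le4^{-n}$. Let $\Delta_n$ be their slacks in (4.1), and set

$$\Omega_n=\{\Delta_n\le2^{-n}\}\subset\mathcal R\times U,\qquad\sigma_n(\gamma)=\int(\psi_n-\mathcal A\psi_n)\,d\gamma-\psi_n(z).$$

**Corollary 4.2.** *For $\gamma\in\mathcal P(Z\times U)$, the following are equivalent.*

*(i) The measure $\gamma$ is the limit of measures $\gamma^\varepsilon\in\Theta^\varepsilon(z)$ with $\int g\,d\gamma^\varepsilon-v^\varepsilon(z)\to0$.*

*(ii) The measure $\gamma$ is a minimizer for $\Lambda(z)$.*

*(iii) One has $\gamma\in\Theta^0(z)$ and $\int\Delta_n\,d\gamma+\sigma_n(\gamma)\to0$.*

*Every such measure satisfies $\gamma(\liminf_n\Omega_n)=1$.*

**Proof.** Theorem 4.1 gives the equivalence of (i) and (ii). For $\gamma\in\Theta^0(z)$,

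$$\int g\,d\gamma-\psi_n(z)=\int\Delta_n\,d\gamma+\sigma_n(\gamma),$$

and both terms on the right are nonnegative. This proves the equivalence with (iii). For a minimizer, Markov's inequality gives $\gamma(\Omega_n^c)\le2^{-n}$, and the Borel–Cantelli lemma applies. $\square$

The use of slack sets follows Theorem 4.2 of [1]. That result places limits of optimal measures in a closed outer limit of sets built from the perturbed problems. Here an inner limit suffices, and the sets come from the limit program alone.

### 4.5. Sharpness

In all three examples, $\lambda=0$.

**Example 4.1 (the exponent).** Take $\mathbb T=\mathbb R/4\mathbb Z$, $E=\{\pm1\}$, unit switching rates and no control. For $\ell\ge0$, let $F(x)=\ell x$ on $[-1,1]$ and $F(x)=\ell(2-x)$ on $[1,3]$. Put $f(x,i)=F(x)+i$ and $g=\operatorname{dist}(x,0)$. The constant in Theorem 4.2 is exactly $\ell$. The product of $\delta_0$ and the uniform law on $E$ belongs to $\bar\Theta(0)$, so $\Lambda(0,i)=0$.

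Let $I_t$ be the regime and $M_t=\int_0^te^{-\ell s}I_s\,ds$. For ordered times,

$$\mathbb E I_{s_1}I_{s_2}=e^{-2(s_2-s_1)/\varepsilon},\qquad\mathbb E I_{s_1}I_{s_2}I_{s_3}I_{s_4}=e^{-2(s_2-s_1+s_4-s_3)/\varepsilon}.$$

Hence $\mathbb EM_t^2\ge c\varepsilon$ for $t\ge1/4$ and $\varepsilon\le 1$, and $\mathbb EM_t^4\le3(\mathbb EM_t^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|M_t|\ge c\sqrt\varepsilon)\ge c$, with a smaller $c>0$.

Starting from zero, $X_t=e^{\ell t}M_t$ until $X$ leaves $(-1,1)$. If $\ell\le1$, it cannot leave before time $1/2$; integrate the cost over $[1/4,1/2]$. If $\ell>1$, it never returns after leaving; integrate over $t\ge\frac14+\frac1{2\ell}\log\frac1\varepsilon$. In both cases,

$$v^\varepsilon(0,i)-\Lambda(0,i)\ge c\,\varepsilon^{1/(2\max(1,\ell))}.$$

So Theorem 4.2 is sharp for $\ell<1$, and sharp up to the endpoint exponent for $\ell\ge1$.

**Example 4.2 (condition (G) alone gives no rate).** Take $\mathbb T=\mathbb R/2\pi\mathbb Z$, $E=\{1,2,+,-\}$, $U=\{a,b\}$ and $f=0$. The states $\pm$ are absorbing. Put $s=\sin^2x$ and $r=\vartheta(s)$, where $\vartheta$ is Lipschitz, strictly increasing, and zero at zero.

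Under $a$, the rates are $q_{12}=r$ and $q_{21}=1$. Under $b$, they are $q_{1\pm}=1/2$ and $q_{2\pm}=(1\pm s)/2$. Write $c_\pm=\min_uc(\pm,u)$. The gain at both states $1$ and $2$ is

$$\min\Big\{\frac{c(1,a)+rc(2,a)}{1+r},\ \frac{c_++c_-}2,\ \frac{(1+s)c_++(1-s)c_-}2\Big\}.$$

Thus (G) holds, although the classes vary with $x$.

Let $g=0$ at the state $+$ and $g=1$ elsewhere. Then $\Lambda(x,1)=(1-s)/2$, whereas $v^\varepsilon(x,1)\ge1/2$ whenever $r\le\varepsilon$. For small $\varepsilon$ the error is therefore at least $\vartheta^{-1}(\varepsilon)/2$, which can tend to zero arbitrarily slowly.

**Example 4.3 (assumption (A2) cannot be dropped).** On the same circle, take $E=\{1,2\}$, $U=[0,1]$ and $s(x)=\frac12(\sin x)_+$. Set

$$q_{12}=(u^2-s(x))_+,\qquad q_{21}=0,\qquad f=u,\qquad g(x,1)=1-s(x),\qquad g(x,2)=1 .$$

The frozen discounted values tend to $c_2=\min_uc(2,u)$ at state $2$, and to $\min\{c_2,\min_{u^2\le s(x)}c(1,u)\}$ at state $1$. So (G) holds.

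From $(x,1)$ with $0<x<\pi/2$, the feedback $u=\sqrt{s(x)}$ reaches $\pi/2$ without jumping, in a time bounded independently of $x$. Stopping there gives $v^\varepsilon(x,1)\le1-c$, with $c>0$ independent of $x$ and $\varepsilon$.

Now fix $x_0\in(-\pi,0)$. Choose a smooth $\phi$ with $0\le\phi\le1$, $\phi(x_0)=1$, and $\phi=0$ on $[0,\pi]$. For $\theta>0$, the function

$$w(x,1)=\tfrac12(1+\phi(x))-\theta,\qquad w(x,2)=1$$

is a subsolution for small $\varepsilon$. This is immediate in regime $2$ and on $[0,\pi]$. Elsewhere the residual is at least $-Cu+\theta u^2/\varepsilon+\theta$. Hence $v^\varepsilon(x_0,1)\to1$. The continuous functions $v^\varepsilon$ therefore cannot converge uniformly near $(0,1)$.

### 4.6. General Fast Components

We finally return to the setting of [1]. The fast variable lies in $\mathbb R^M$, $\mathcal B$ may contain a drift, and $\mathbb K=\mathbb K_1\times\mathbb K_2$ is compact and invariant.

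Let $v^{\varepsilon,\delta}$ be the value with shaken coefficients, and let $V^{\varepsilon,\delta}$ be its mollification in all variables at scale $\delta$. We take from [1, Lemma 3.1 and Section 4.3] that $V^{\varepsilon,\delta}$ is a classical subsolution and tends uniformly to $v^\varepsilon$ as $\delta\to0$. The convergence hypotheses used there already give a formula free of $\varepsilon$.

**Proposition 4.3.** *Suppose that $|v^\varepsilon-\xi|\le\omega(\varepsilon)$ on $\mathbb K$ and $|v^{\varepsilon,\delta}-\xi^\delta|\le\omega(\varepsilon)$ on its $\delta$-neighbourhood. Here $\xi$ and $\xi^\delta$ depend only on $x$, and the modulus $\omega$ is independent of $\delta$. Then*

$$\xi(x)=\min_{\gamma\in\bar\Theta(x)}\int g\,d\gamma,\qquad x\in\mathbb K_1,$$

*where $\bar\Theta$ is defined as in (4.8), with measures on $\mathbb K\times U$ and $C_b^1$ test functions.*

**Proof.** Cluster points of optimal measures lie in $\bar\Theta(x)$, so the minimum is at most $\xi(x)$.

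For fixed $\delta$, the functions $V^{\varepsilon,\delta}$ and their gradients converge uniformly on $\mathbb K$ as $\varepsilon\to0$. The limit is the mollification $\zeta^\delta$ of $\xi^\delta$, which depends only on $x$. For $\gamma\in\bar\Theta(x)$ the fast term integrates to zero, so

$$\int g\,d\gamma\ge\int(V^{\varepsilon,\delta}-\mathcal AV^{\varepsilon,\delta})\,d\gamma\longrightarrow\zeta^\delta(x).$$

On $\mathbb K_1$ we have $|\zeta^\delta-\xi|\le2\omega(\varepsilon)+\|V^{\varepsilon,\delta}-v^\varepsilon\|$. Let $\delta\to0$ and then $\varepsilon\to0$. $\square$
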